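\documentclass[a4paper,11pt]{report}
\usepackage{algorithm2e}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[chapter]
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\expalg}{\texttt{Exp3+UnifK-1}}
\newcommand{\prodalg}{\texttt{Prod+UnifK-1}}

\title{Weak Regret in Adversarial Duelling Bandits:\\
A Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the duelling bandits problem a learner compares two of \(K\) actions in
each of \(T\) rounds and is told only which one won. Weak regret charges it
for the better of the two. Hilgendorf (2018) stated two bounds of order
\(\sqrt{KT\log K}\) on the expected weak regret of the algorithm \expalg{}
in adversarial environments, one for the Borda winner and one for the
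utility-based setting.

We treat both settings with a single calculation of a few lines. It needs no
moments of loss estimators, no exponential-weights lemma and no constrained
optimisation. It proves the Borda bound for the same algorithm and learning
rate with a slightly better constant. It proves the utility-based bound
\(\sqrt{3(K-1)T\log K}\) as stated for \(K\le 11\), and up to a factor below
\(7/6\) for all \(K\). This loss is unavoidable: the original proof contains
an error, and we show that the stated bound is false for every \(K\ge15\).
With a different weight update, an equally short proof gives
\(\sqrt{2(K-1)T\log K}\) for all \(K\).
\end{abstract}

\tableofcontents

\chapter*{Notation}
\addcontentsline{toc}{chapter}{Notation}
\begin{center}
\begin{tabular}{l|l}
Symbol & Definition\\ \hline
\(K,\ T,\ \eta\) & Number of actions, time horizon, learning rate\\
\([K]\) & The actions \(\{1,\dots,K\}\)\\
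\(A_t,\ B_t,\ Y_t\) & First action, second action and outcome in round \(t\)\\
\(\mathbf M^t\) & Matrix of all outcomes in round \(t\)\\
\(x_t^i,\ \ell_t^i\) & Utility and loss of action \(i\)\\
\(q_t^i\) & Probability that \(i\) loses to a uniformly drawn other action\\
\(w_t^i,\ W_t,\ p_t^i\) & Weight of \(i\), total weight, and their ratio\\
\(\kappa\) & \(1\) in the Borda setting, \(2\) in the utility-based setting\\
\(R_W^U(T),\ R_W^N(T)\) & Weak regret \(R_W(T)\) for utility-based and Borda losses\\
\(\E_t\) & Expectation given rounds \(1,\dots,t-1\)
\end{tabular}
\end{center}

\chapter{Introduction}
\label{ch:introduction}

It is often easier to learn which of two options is preferred than to
measure the value of either. The \textit{duelling bandits problem}
\citep{YJ09} models online learning from such comparisons. Under
\textit{strong regret} the learner pays for both actions it compares. Under
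\textit{weak regret} \citep{Yue12} it pays only for the better one, which
leaves the other free for exploration.

The thesis of \citet{Hil18} studied weak regret in adversarial environments.
Its algorithm \expalg{} draws one action from exponential weights and the
opponent uniformly from the rest. The main result is an
\(O(\sqrt{KT\log K})\) bound, given in two forms. Theorem~5.1 of the thesis
concerns the utility-based setting and asserts that
\begin{equation}
  \E\big[R_W^U(T)\big]\le\sqrt{3(K-1)T\log K}
  \quad\text{for}\quad
  \eta=\frac4K\sqrt{\frac{(K-1)\log K}{3T}}.
  \tag{U}\label{eq:U}
\end{equation}
Theorem~5.2 of the thesis concerns arbitrary outcomes with the Borda loss and
asserts that
\begin{equation}
  \E\big[R_W^N(T)\big]\le\frac{K-1}K\sqrt{KT\log K}
  \quad\text{for}\quad
  \eta=2\sqrt{\frac{\log K}{KT}}.
  \tag{B}\label{eq:B}
\end{equation}
The two are argued separately. Each argument computes two moments of a loss
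estimator and inserts them into a quoted lemma on exponential weights. The
argument for \eqref{eq:U} also uses a quadratic inequality, proved with
Lagrange multipliers.

We replace all of this by one calculation, based on two observations. A round
changes at most one weight, and does so only when the first action loses. And
since every duel has exactly one loser, the losing probabilities of the \(K\)
actions add up to \(K/2\).

The calculation proves \eqref{eq:B} in full. It does not prove \eqref{eq:U}
for all \(K\), and no argument can, because \eqref{eq:U} is false in general.
We locate the error, give a counterexample, and show that the bound in
\eqref{eq:U} is met by changing the weight update.
Table~\ref{tab:overview} lists the results. Neither the counterexample nor
the modified algorithm is used in the main proof.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|l|l|l}
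Setting & Algorithm & Result & Reference\\ \hline\hline
Utility-based & \expalg & \eqref{eq:U} holds for \(K\le11\)
  & Corollary~\ref{cor:utility}\\
 & & \eqref{eq:U} holds up to \(7/6\) for all \(K\)
  & Corollary~\ref{cor:utility}\\
 & & \eqref{eq:U} fails for \(K\ge15\) & Theorem~\ref{thm:lower}\\
 & \prodalg & bound \(\sqrt{2(K-1)T\log K}\) & Theorem~\ref{thm:prod}\\ \hline
Borda & \expalg & \eqref{eq:B} holds for all \(K\)
  & Corollary~\ref{cor:borda}
\end{tabular}
\caption{Overview of results}
\label{tab:overview}
\end{table}

Chapter~\ref{ch:prior} reviews the work we build on.
Chapters~\ref{ch:definitions} and~\ref{ch:algorithms} specify the problem and
the algorithms, Chapter~\ref{ch:theory} contains the analysis, and
Chapter~\ref{ch:discussion} discusses it. The counterexample is verified in
Appendix~\ref{app:lower}.

\chapter{Prior Work}
\label{ch:prior}
This chapter records where our ingredients come from. None of the results
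cited here is assumed in our proofs.

\section{Multi-Armed Bandit Problem}

\subsection{\texttt{Exp3}}
\texttt{Exp3} is due to \citet{Auer02}. Its loss-based version has expected
regret at most \(\frac{\log K}\eta+\frac{\eta KT}2\) \citep{BC12}. The usual
proof establishes a second-order inequality for arbitrary non-negative loss
vectors, applies it to importance-weighted estimates, and then evaluates
their first and second moments; see, for example, \citet{Sel25}.

Our potential, the log-probability of the comparator, comes from this
analysis, as do the inequalities \(\log z\le z-1\) and
\(e^{-x}\le1-x+x^2/2\). \citet[Proposition~A.4]{Zhang26} is a recent example
that follows the potential round by round. Bounding the second-order term by
a sum of first-order terms already appears in \citet{Auer02}. Our
simplification is to average the potential directly over the \(K+1\) possible
updates, which makes the general inequality and the moment computations
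unnecessary.

\subsection{\texttt{Prod} and \texttt{SODA}}
\texttt{Prod} \citep{CMS07} multiplies weights by factors that are linear in
the payoff. \texttt{SODA} \citep{TS18} plays one action, observes a second one
drawn uniformly from the rest, and updates the second by the difference of
the two losses, with a second-order correction. It inspired the sampling
scheme of \expalg. Algorithm~\ref{alg:prod} below also borrows its idea of
updating the second action. It should be read as a \texttt{Prod}-style version
of \texttt{SODA} in which the outcome of a duel replaces the loss difference.

\section{Duelling Bandits Problem}

\subsection{Utility-based Setting}
\citet{AKJ14} reduced utility-based duels with a linear link function to
ordinary bandits, and \citet{GUC15} analysed an exponential-weights algorithm
for adversarial utilities. \citet{SG22} obtain strong regret
\(O(\sqrt{KT})\) from two copies of \texttt{Tsallis-INF} \citep{ZS21}. This
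rate is better than \eqref{eq:U} by a factor of order \(\sqrt{\log K}\), but
it concerns another algorithm and relies on the analysis of
\texttt{Tsallis-INF}.

\subsection{Condorcet Winner}
\citet{CF17} and \citet{Saad24} study weak regret when one action beats all
the others. Both assume stationary preferences.

\subsection{Borda Winner}
Running a bandit algorithm against a uniformly drawn opponent is known as the
\textit{Borda reduction} \citep{Urvoy13,Jam15}. Together with the
\texttt{Exp3} bound above, it is the shortest earlier route we know to the
order \(\sqrt{KT\log K}\). Used as a black box it exceeds \eqref{eq:B} by a
factor of \(3/2\), or \(\sqrt2\) after retuning \(\eta\). \citet{Hil18}
removes this factor by reopening the analysis and counting, within the second
moment, the pairs in which the first action loses. We keep that count, and use
it in the utility-based setting as well. For strong Borda regret, the optimal
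rate is \(K^{1/3}T^{2/3}\) up to logarithmic factors \citep{SKM21}.

\chapter{Definitions}
\label{ch:definitions}
We work in the model of \citet{Hil18}, with \(K\ge2\) actions and
\(T\ge1\) rounds. Round \(t\) has a skew-symmetric outcome matrix
\(\mathbf M^t\) with off-diagonal entries \(\pm1\), where \(M_{ij}^t=1\) means
that \(i\) beats \(j\). The learner chooses \(A_t,B_t\in[K]\) and sees only
\(Y_t=M^t_{A_tB_t}\).

\section{Generation of Outcomes and Losses}
\begin{description}
\item[Utility-based setting.] Utilities \(x_t^i\in[0,1]\) are fixed
arbitrarily in advance, and \(\ell_t^i=1-x_t^i\). The matrices
\(\mathbf M^t\) are drawn independently of each other and of the learner's
randomisation, with \(\Pr[M_{ij}^t=1]=(1+x_t^i-x_t^j)/2\) for \(i\ne j\).
\item[Non-utility-based (Borda) setting.] The matrices \(\mathbf M^t\) are
fixed arbitrarily in advance, and
\(\ell_t^i=\frac1K\sum_{j=1}^K(1+M_{ji}^t)/2\).
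\end{description}
In both settings we write
\[
  q_t^i=\frac1{K-1}\sum_{j\ne i}\Pr\big[M_{ij}^t=-1\big].
\]
Each of the \(\binom K2\) pairs has one loser, so
\begin{equation}
  \sum_{i=1}^Kq_t^i=\frac K2.
  \label{eq:count}
\end{equation}
In the utility-based setting
\(q_t^i=\frac12+\frac{K\ell_t^i-\sum_j\ell_t^j}{2(K-1)}\), and in the Borda
setting \(q_t^i=\frac{K\ell_t^i-1/2}{K-1}\). With \(\kappa=2\) in the former
and \(\kappa=1\) in the latter, it follows that
\begin{equation}
  \ell_t^i-\ell_t^a=\kappa\,\frac{K-1}K\,\big(q_t^i-q_t^a\big)
  \qquad\text{for all }i,a\in[K].
  \label{eq:scale}
\end{equation}

\section{Weak Regret}
The weak regret is
\[
  R_W(T)=\sum_{t=1}^T\min\big\{\ell_t^{A_t},\ell_t^{B_t}\big\}
  -\min_{a\in[K]}\sum_{t=1}^T\ell_t^a.
\]
We denote it by \(R_W^U(T)\) in the utility-based setting and by
\(R_W^N(T)\) in the Borda setting. An action attaining the last minimum is
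called a \textit{best action}. The losses are deterministic in both settings,
so a best action can be fixed before play begins.

\chapter{Algorithms}
\label{ch:algorithms}
The two algorithms sample in the same way and differ in one line. Each has
finitely many possible histories and keeps all weights positive, so every
expectation below is finite.

\section[\expalg]{\expalg{} \citep{Hil18}}
Algorithm~\ref{alg:exp3} is the algorithm of the thesis, written in terms of
weights.\footnote{In the notation of the thesis,
\(w_t^i=\exp(-\eta\widetilde L_{t-1}(i))\). Its pseudocode omits the previous
value when updating \(\widetilde L_t\). We follow its proofs, where
\(\widetilde L_t\) is the cumulative sum.}

\medskip
\begin{algorithm}[H]
\KwIn{Learning rate \(\eta>0\)}
Set \(w_1^i=1\) for all \(i\)\\
\For{\(t=1,\dots,T\)}{
  Let \(W_t=\sum_iw_t^i\) and \(p_t^i=w_t^i/W_t\)\\
  Draw \(A_t\sim p_t\), draw \(B_t\) uniformly from
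  \([K]\setminus\{A_t\}\), and observe \(Y_t\)\\
  Update: if \(Y_t=-1\), multiply the weight of \(A_t\) by
  \(\exp(-\eta/p_t^{A_t})\)
}
\caption{\expalg}
\label{alg:exp3}
\end{algorithm}

\section{\prodalg}
Algorithm~\ref{alg:prod} is needed only for Theorem~\ref{thm:prod}.

\medskip
\begin{algorithm}[H]
Run Algorithm~\ref{alg:exp3} with its last line replaced by\\
Update: multiply the weight of \(B_t\) by \(1-Y_t\tanh\eta\)
\caption{\prodalg}
\label{alg:prod}
\end{algorithm}

\chapter{Theoretical Results}
\label{ch:theory}
We first prove one bound for both settings, and then insert the learning
rates of \eqref{eq:U} and \eqref{eq:B}.

\section{A Bound for Both Settings (Main Contribution)}

\begin{theorem}
\label{thm:main}
In either setting and for every \(\eta>0\), Algorithm~\ref{alg:exp3} has
\[
  \E\big[R_W(T)\big]\le
  \kappa\,\frac{K-2}K\left(\frac{\log K}\eta+\frac{\eta KT}4\right).
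\]
\end{theorem}

\begin{proof}
Let \(a\) be a best action. Given the past, action \(i\) is drawn first and
loses with probability \(p_t^iq_t^i\). In that case its weight is multiplied
by \(e^{-\eta/p_t^i}\) and the total weight by \(z(p_t^i)\), where
\(z(p)=1-p+pe^{-\eta/p}\). If the first action wins, nothing changes. Since
\(e^{-x}\le1-x+x^2/2\) for \(x\ge0\),
\begin{equation}
  \log z(p)\le z(p)-1\le-\eta+\frac{\eta^2}{2p}.
  \label{eq:z}
\end{equation}
Therefore
\begin{align}
  \E_t\left[\log\frac{p_{t+1}^a}{p_t^a}\right]
  &=-\eta q_t^a-\sum_ip_t^iq_t^i\log z(p_t^i)
  \label{eq:exact}\\
  &\ge\eta\,\E_t\big[q_t^{A_t}-q_t^a\big]-\frac{\eta^2}2\sum_iq_t^i.
  \label{eq:drift}
\end{align}
The last sum is \(K/2\) by \eqref{eq:count}. Summed over \(t\), the
logarithms telescope to \(\log(Kp_{T+1}^a)\le\log K\), so
\begin{equation}
  \E\sum_{t=1}^T\big(q_t^{A_t}-q_t^a\big)\le\frac{\log K}\eta+\frac{\eta KT}4.
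  \label{eq:first}
\end{equation}
The weak regret of round \(t\) is at most \(0\) if \(B_t=a\), and at most
\(\ell_t^{A_t}-\ell_t^a\) otherwise. Given any value of \(A_t\) other than
\(a\), the second case has probability \(\frac{K-2}{K-1}\). Hence
\(\E[R_W(T)]\le\frac{K-2}{K-1}\,\E\sum_t(\ell_t^{A_t}-\ell_t^a)\), and
\eqref{eq:scale} and \eqref{eq:first} finish the proof.
\end{proof}

\section{Non-Stochastic Utility-Based Setting}

\begin{corollary}
\label{cor:utility}
With the learning rate in \eqref{eq:U}, Algorithm~\ref{alg:exp3} has
\[
  \E\big[R_W^U(T)\big]\le\rho_K\sqrt{3(K-1)T\log K},
  \qquad
  \rho_K=\frac{K-2}{2(K-1)}+\frac{2(K-2)}{3K}<\frac76.
\]
In particular, \eqref{eq:U} holds for \(K\le11\).
\end{corollary}

\begin{proof}
Put \(\beta=\sqrt{3(K-1)T\log K}\). Then
\(\frac{\log K}\eta=\frac{K\beta}{4(K-1)}\) and
\(\frac{\eta KT}4=\frac\beta3\). Apply Theorem~\ref{thm:main} with
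\(\kappa=2\). The factor \(\rho_K\) increases with \(K\), and
\(\rho_{11}=219/220\).
\end{proof}

\subsection{Failure of the Original Constant}
The thesis arrives at \eqref{eq:U} for all \(K\) through an error in the
second moment of its estimator. Given \(A_t=i\) and \(B_t=j\), it replaces
\((1-Y_t)^2\) by \((1+\ell_t^i-\ell_t^j)^2\), the square of the mean of
\(1-Y_t\). As \(1-Y_t\in\{0,2\}\), the mean of the square is
\(2(1+\ell_t^i-\ell_t^j)\), which is twice as large when the utilities are
equal. The next result, proved in Appendix~\ref{app:lower}, shows that the
statement itself is affected.

\begin{theorem}
\label{thm:lower}
Fix \(K\ge3\) and \(c>0\). For each \(T\) one can choose utilities, constant
over the rounds, so that Algorithm~\ref{alg:exp3} with \(\eta=c/\sqrt T\) has
\[
  \liminf_{T\to\infty}\frac{\E[R_W^U(T)]}{\sqrt T}\ge
  \frac{2(K-2)}K\left(\frac{\log K}c+\frac{c(K-1)}4\right).
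\]
\end{theorem}

This matches Theorem~\ref{thm:main} except for \(K-1\) in place of \(K\) in
the last term. By the AM--GM inequality the bracket is at least
\(\sqrt{(K-1)\log K}\), and for \(K\ge15\) we have
\(2(K-2)/K\ge26/15>\sqrt3\). Thus \emph{\eqref{eq:U} is false for every
\(K\ge15\) and all sufficiently large \(T\)}, and no other choice of \(c\)
repairs it. For the learning rate in \eqref{eq:U}, the lower bound divided by
\(\sqrt{3(K-1)\log K}\) equals
\[
  \frac{K-2}{2(K-1)}+\frac{2(K-1)(K-2)}{3K^2},
\]
which tends to \(7/6\) as \(K\to\infty\). So \(7/6\) is the smallest factor
that makes \eqref{eq:U} true for all \(K\) and \(T\).

\subsection{Recovering the Bound with \prodalg}
Changing the update gives a bound below that of \eqref{eq:U} for all \(K\) and
\(T\).

\begin{theorem}
\label{thm:prod}
With \(\eta=\sqrt{2(K-1)(\log K)/T}\), Algorithm~\ref{alg:prod} has
\[
  \E\big[R_W^U(T)\big]\le\sqrt{2(K-1)T\log K}.
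\]
\end{theorem}

\begin{proof}
By skew-symmetry the total weight is a martingale:
\[
  \E_t[W_{t+1}-W_t]
  =-\frac{\tanh\eta}{(K-1)W_t}\sum_{i\ne j}w_t^iw_t^j\,\E\big[M_{ij}^t\big]=0.
\]
For a best action \(a\), Jensen's inequality gives
\(\E[\log w_{T+1}^a]\le\log\E[W_{T+1}]=\log K\). For \(y=\pm1\) we have
\(\log(1-y\tanh\eta)=-\eta y-\log\cosh\eta\ge-\eta y-\eta^2/2\). The weight
of \(a\) changes only when \(B_t=a\), and
\(\E[M_{ia}^t]=\ell_t^a-\ell_t^i\). Hence
\[
  \log K\ge\E\sum_{t=1}^T\sum_{i\ne a}\frac{p_t^i}{K-1}
  \left(\eta\big(\ell_t^i-\ell_t^a\big)-\frac{\eta^2}2\right)
  \ge\frac\eta{K-1}\left(\E\big[R_W^U(T)\big]-\frac{\eta T}2\right).
\]
Rearranging and inserting \(\eta\) proves the claim.
\end{proof}

\section{Non-Stochastic Non-Utility-Based Setting}

\begin{corollary}
\label{cor:borda}
With the learning rate in \eqref{eq:B}, Algorithm~\ref{alg:exp3} has
\[
  \E\big[R_W^N(T)\big]\le\frac{K-2}K\sqrt{KT\log K}.
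\]
In particular, \eqref{eq:B} holds for all \(K\ge2\) and \(T\ge1\).
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main} with \(\kappa=1\). Both terms in the bracket
equal \(\frac12\sqrt{KT\log K}\).
\end{proof}

\chapter{Discussion}
\label{ch:discussion}
The weights of \expalg{} depend on the environment only through the losing
probabilities \(q_t^i\). These sum to \(K/2\) whether or not they come from
utilities, so the two settings differ only in the scale factor \(\kappa\).
This is why one calculation covers both. It also shows that the quadratic
lemma of the thesis is not needed: the lemma bounds a sum of squared means,
whereas the quantity that governs the regret is the linear sum
\eqref{eq:count}.

By Theorem~\ref{thm:lower}, the short proof loses almost nothing in the
utility-based setting. The small remaining gap means that we do not decide
whether \eqref{eq:U} holds for \expalg{} when \(K\in\{12,13,14\}\). Like the
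thesis, we assume a known time horizon, an adversary who commits in advance,
and the linear link function.

\renewcommand{\bibname}{References}
\appendix
\chapter{Proof of Theorem~\ref{thm:lower}}
\label{app:lower}
We give one action a small advantage. It is large enough for the algorithm to
concentrate on that action, yet small enough that the other probabilities
usually stay far above \(\eta\). The inequalities in the proof of
Theorem~\ref{thm:main} are then nearly tight.

\begin{proof}
All limits are taken as \(T\to\infty\) with \(K\) and \(c\) fixed, and \(T\)
is assumed large. Put
\[
  \lambda=\sqrt{\log T},\qquad
  \Delta=\frac\lambda{\eta T},\qquad
  C=\log K+\frac{c^2K}4.
\]
In every round, give action \(1\) the utility \(\delta=2(K-1)\Delta/K\) and
all others the utility \(0\). This is admissible because \(\delta\to0\). The
losing probabilities \(q^i\) do not depend on \(t\) and tend to \(1/2\). By
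\eqref{eq:scale}, \(q^i-q^1=\Delta\) for \(i\ne1\).

A round has weak regret \(\delta\) if neither action played is \(1\), and
\(0\) otherwise. Hence
\[
  \E\big[R_W^U(T)\big]=\frac{2(K-2)}{K\eta}\,\E[S],
  \qquad\text{where}\quad
  S=\frac\lambda T\sum_{t=1}^T\big(1-p_t^1\big).
\]
By \eqref{eq:first}, \(\E[S]\le C\). We have to show that
\(\liminf\E[S]\ge\log K+c^2(K-1)/4\).

Rewrite the identity \eqref{eq:exact}, which is valid for every action \(a\),
as
\begin{equation}
  \E_t\left[\log\frac{p_{t+1}^a}{p_t^a}\right]
  =\eta\,\E_t\big[q^{A_t}-q^a\big]-G_t,
  \qquad
  G_t=\sum_iq^ip_t^i\big(\eta+\log z(p_t^i)\big).
  \label{eq:G}
\end{equation}
We have \(e^{-\eta}\le z(p)\le1\), the first inequality by convexity of the
exponential. With \eqref{eq:z} and \eqref{eq:count}, this gives
\(0\le TG_t\le c^2K/4\).

\medskip\noindent\textit{Step 1: the limit of \(TG_t\).}
Since \(q^{A_t}-q^a\ge-\Delta\), summing \eqref{eq:G} shows that
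\(\E[\log(1/p_t^a)]\le C+\lambda\) for all \(a\) and all \(t\le T\). By
Markov's inequality,
\[
  \Pr\Big[\min_ap_t^a<\sqrt\eta\Big]\le\frac{2K(C+\lambda)}{\log(1/\eta)}
  \longrightarrow0.
\]
Uniformly for \(\sqrt\eta\le p\le1\), Taylor expansion gives
\[
  \log z(p)=-\eta+\frac{\eta^2}{2p}-\frac{\eta^2}2
  +O\!\left(\frac{\eta^3}{p^2}\right),
  \quad\text{so}\quad
  p\big(\eta+\log z(p)\big)=\frac{\eta^2}2(1-p)+O\big(\eta^{5/2}\big).
\]
Now \(q^i\to1/2\), \(\sum_i(1-p_t^i)=K-1\), and \(TG_t\) is bounded.
Therefore
\begin{equation}
  \max_{t\le T}\ \E\left|TG_t-\frac{c^2(K-1)}4\right|\longrightarrow0.
  \label{eq:Glimit}
\end{equation}

\medskip\noindent\textit{Step 2: a late round in which action \(1\)
dominates.}
From \(\E[S]\le C\) we get \(\sum_t\E[1-p_t^1]\le CT/\lambda\). So among the
last \(\lceil T/\sqrt\lambda\rceil\) rounds there is a deterministic round
\(n\) with \(\E[1-p_n^1]\le C/\sqrt\lambda\). Thus \(n/T\to1\), and
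\(p_n^1\to1\) in probability.

\medskip\noindent\textit{Step 3: the fluctuations of \(\log p_t^1\).}
Let \(D_t=\log(p_{t+1}^1/p_t^1)\) and \(\varepsilon=e^{-C-1}\), and take
\(T\) so large that \(\eta\le\varepsilon\). Suppose that
\(p=p_t^1\ge\varepsilon\). If \(A_t\ne1\), then \(0\le D_t\le\eta\), because
\(e^{-\eta}\le z\le1\). If \(A_t=1\), then
\[
  0\le-D_t\le\log\big(1+(1-p)(e^{\eta/p}-1)\big)\le\frac{2\eta(1-p)}p,
\]
because \(e^x-1\le2x\) on \([0,1]\). Together these give
\[
  \E_t\big[D_t^2\big]\le\eta^2(1-p)+\frac{4\eta^2(1-p)^2}p
  \le\frac{4\eta^2}\varepsilon(1-p).
\]
Let \(\tau\) be the first \(t\le n\) with \(p_t^1<\varepsilon\), or \(n\) if
there is none, and let \(N=\sum_{t<\tau}(D_t-\E_t[D_t])\). The event
\(\{t<\tau\}\) is determined before round \(t\), so orthogonality of
martingale increments yields
\begin{equation}
  \E\big[N^2\big]\le\frac{4\eta^2}\varepsilon\sum_{t=1}^T\E\big[1-p_t^1\big]
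  \le\frac{4c^2C}{\varepsilon\lambda}\longrightarrow0.
  \label{eq:N}
\end{equation}

\medskip\noindent\textit{Step 4: conclusion.}
Summing \eqref{eq:G} with \(a=1\) over \(t<\tau\) gives
\begin{equation}
  \log p_\tau^1=-\log K+\frac\lambda T\sum_{t<\tau}\big(1-p_t^1\big)
  -\sum_{t<\tau}G_t+N.
  \label{eq:path}
\end{equation}
The right-hand side is at least \(-C+N\). If \(\tau<n\), the left-hand side
is below \(-C-1\), which forces \(N<-1\). By \eqref{eq:N}, therefore,
\(\Pr[\tau=n]\to1\). On the event \(\{\tau=n\}\), equation \eqref{eq:path}
implies
\[
  S\ge\log K+\sum_{t<n}G_t+\log p_n^1-N.
\]
By \eqref{eq:Glimit}, Step~2 and \eqref{eq:N}, the right-hand side converges
in probability to \(\log K+c^2(K-1)/4\). As \(S\ge0\) always, it follows that
\(\liminf\E[S]\ge\log K+c^2(K-1)/4\).
\end{proof}

\end{document}
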